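\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage{microtype}
\usepackage{thm-restate}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{An upper bound on the chromatic number\\ of a Gomory corner polyhedron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the graph of every $n$-dimensional Gomory corner polyhedron can be
properly coloured with at most
\[
  (2n)^{100n}
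\]
colours, whatever the determinant of the lattice. This holds although, for every
$n\geq4$, the number of edges can be quadratic in the number of vertices. Cliques of
size $2^{\Omega(n)}$ occur, so the logarithm of the bound is optimal up to a factor
$O(\log n)$. For the integer hull of a pointed rational polyhedron given by $m$
inequalities in $n$ variables we obtain the bound $n^{O(n)}m^{\lfloor n/2\rfloor}$,
again independent of the coefficients. For large $m$ and $4\leq n\leq\sqrt m$, the
largest possible clique number and chromatic number of such a hull are both
$m^{\Theta(n)}$.
\end{abstract}

\section{Introduction}

Let $n\geq2$, let $L\subseteq\ZZ^n$ be a lattice of rank $n$ and determinant $\delta$,
and let $b\in\ZZ^n\setminus L$. Put
\[
  G=(b+L)\cap\RR^n_{\geq0}.
\]
The polyhedron $\conv(G)$ is called a \emph{Gomory corner polyhedron}~\cite{Gomory}.
The vertices and bounded edges of a polyhedron form its \emph{graph}. We write $f_0$,
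$f_1$, $\omega$ and $\chi$ for the number of vertices, the number of edges, the clique
number and the chromatic number of this graph.

In fixed dimension, the study of corner polyhedra has concentrated on their size.
Shevchenko's separation argument~\cite{Shevchenko} gives
$f_0=O_n(\log^{n-1}\delta)$, and this order is attained (see~\cite{Edges} for the
history). For edges, the estimate $f_1\leq\binom{f_0}{2}$ was recently improved by
Chirkov, Veselov, Gribanov, Malyshev and Zolotykh.

\begin{theorem}[\cite{Edges}]\label{thm:known}
A corner polyhedron satisfies $f_1\leq2n6^n(1+\log_22\delta)^{2n-3}$.
\end{theorem}

Every graph has at least $\binom{\chi}{2}$ edges, which leads to the following estimate.

\begin{corollary}\label{cor:known}
A corner polyhedron satisfies $\chi=O_n(\log^{n-3/2}\delta)$.
\end{corollary}

Theorem~\ref{thm:known} shows that the graph is sparse when the number of vertices is
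close to its maximum. One may hope that corner polyhedra are always sparse, but this
fails from dimension four onwards.

\begin{proposition}\label{prop:dense}
For every $n\geq4$ there are $n$-dimensional corner polyhedra with arbitrarily many
vertices for which
\[
  f_1\geq\Bigl(1-\frac1{\lfloor n/2\rfloor}\Bigr)\frac{f_0^2}{2}.
\]
\end{proposition}

We therefore ask about a property that survives in dense graphs. For $n\leq3$ the graph
of a corner polyhedron is planar, so four colours suffice. General $4$-polytopes, in
contrast, can have arbitrarily large complete graphs. \emph{Is the chromatic number of a
corner polyhedron bounded in terms of its dimension alone?} We have not seen this question
raised before. Our \emph{main result} answers it affirmatively, and so removes the
determinant from Corollary~\ref{cor:known}. It is proved in Section~\ref{sec:main}.

\begin{restatable}{theorem}{ThMain}\label{thm:main}
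The graph of an $n$-dimensional corner polyhedron has chromatic number at most
\[
  (2n)^{100n}.
\]
\end{restatable}

In particular, a fraction of the vertices depending only on $n$ can always be chosen
pairwise non-adjacent. An exponential dependence on $n$ is necessary.

\begin{proposition}\label{prop:clique}
For every $n\geq8$ there is an $n$-dimensional corner polyhedron with
$\omega\geq\frac16\,2^{\lfloor n/8\rfloor}$.
\end{proposition}

Thus the largest values of $\omega$ and $\chi$ in dimension $n$ both lie between
$2^{\Omega(n)}$ and $2^{O(n\log n)}$. We do not know whether the factor $\log n$ is
needed, and we have not optimized the numerical constants.

The closest earlier results concern the order dimension of graphs. The exchange argument
of \cite[Lemma~2]{Edges} shows that, for an edge $\{p,q\}$ and a third vertex $v$, some
coordinate of $v$ exceeds the corresponding coordinate of $p+q$. Hence the graph of
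$\conv(G)$ has order dimension at most $n$. This bounds its cliques, but only doubly
exponentially in $n$~\cite{Spencer,HostenMorris}. It gives no bound on $\chi$, because
graphs of order dimension four can have quadratically many edges~\cite{AFT} and
arbitrarily large chromatic number~\cite{TrotterWang}. So Theorem~\ref{thm:main} needs more of the lattice structure
than this ordering property. For master corner polyhedra, whose dimension grows with
$\delta$, complete subgraphs were constructed by Shlyk~\cite{Shlyk}.

\subsection{Motivation}

The authors of~\cite{Edges} propose to use corner polyhedra as building blocks in the
study of faces of general integer hulls. For the chromatic number this can be done
directly: a bound that ignores the determinant lets us cut a polyhedron into
simplices with arbitrarily large coefficients. Let
\[
  P=\{x\in\RR^n:Ax\leq b\},\qquad A\in\ZZ^{m\times n},\quad b\in\ZZ^m,\quad
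  \operatorname{rank}A=n\geq2,
\]
and let $P_I=\conv(P\cap\ZZ^n)$. Even for fixed $m$ and $n$, the number of vertices of
$P_I$ can grow as the $(n-1)$st power of the encoding length~\cite{CHKM,BHL}. The
chromatic number stays bounded.

\begin{theorem}\label{thm:hull}
For every such $P$,
\[
  \chi(P_I)\leq(2n+2)^{101(n+1)}\cdot m^{\lfloor n/2\rfloor}.
\]
If $n\geq4$ and $m\geq256n$, then there is such a $P$ with
$\omega(P_I)\geq\frac16(m/n)^{n/75}$.
\end{theorem}

For large $m$ and $4\leq n\leq\sqrt m$, both bounds have the form $m^{\Theta(n)}$ with
absolute constants. Taking $m=n+1$, we see that the graph of an integer knapsack polytope
$\conv\{x\in\ZZ^n_{\geq0}:a^\top x\leq a_0\}$ can be coloured with $n^{O(n)}$ colours,
regardless of the weights.

\subsection{Notation and definitions}

All logarithms are binary. Throughout,
\[
  T=4n^2,\qquad N=4T=16n^2.
\]
For a vertex $p$ of $\conv(G)$, put $\bar p_i=p_i+1$ and $w_i(p)=\log\bar p_i$. The
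integer part $\lfloor w(p)\rfloor$ is the index of the dyadic box that contains $p$
in~\cite{Edges}. For two vertices we set
\[
  K(p,q)=\max_i\bigl(w_i(q)-w_i(p)\bigr),\qquad
  D(p,q)=\norm{w(p)-w(q)}_\infty=\max\{K(p,q),K(q,p)\}.
\]
A vertex $p$ and an edge $e=\{p,q\}$ define the norms
\[
  \norm{y}_p=\max_i\frac{\abs{y_i}}{\bar p_i},\qquad
  \norm{y}_e=\max_i\frac{\abs{y_i}}{\max\{\bar p_i,\bar q_i\}}.
\]
They satisfy $\norm y_e\leq\norm y_p\leq2^{K(p,q)}\norm y_q$ and $\norm{q-p}_e<1$.

For each vertex $p$ we fix a flag of subspaces. Let $U_0(p)=\{0\}$. For $j=1,\dots,n$,
choose $y^j(p)\in L\setminus U_{j-1}(p)$ with the least norm $\norm\cdot_p$, and put
\[
  U_j(p)=U_{j-1}(p)+\RR\,y^j(p),\qquad r_j(p)=\log\norm{y^j(p)}_p.
\]
The numbers $r_1(p)\leq\dots\leq r_n(p)$ are the logarithms of the successive minima of
$L$ in this norm. Therefore
\begin{equation}\label{eq:lip}
  r_j(p)\leq r_j(q)+K(p,q).
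\end{equation}
The \emph{$j$th level} $k_j(p)$ of $p$ is the least integer $k\geq0$ with $r_j(p)\leq N^k$.

An edge $\{p,q\}$ is \emph{even} if $q-p\in2L$. Let $j(p,q)$ be the least $j$ with
$q-p\in U_j(p)$. An even edge $\{p,q\}$ is \emph{long at $p$} if
\[
  K(p,q)>N^{k_j(p)+1}\qquad\text{for }j=j(p,q).
\]
An even edge that is long at neither endpoint is \emph{regular}, and its \emph{index} is
$\max\{j(p,q),j(q,p)\}$. A colouring of the vertices \emph{separates} an edge if the
endpoints receive different colours.

\section{Lower bounds on the number of edges and the clique number}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
We first construct a planar corner polyhedron with many vertices whose right-hand side has
order two. Define integers $x_t,y_t$ by $x_t+y_t\sqrt2=(3+2\sqrt2)^t$. Fix $M\geq1$, and
let $C$ be the cone spanned by $(1,0)$ and $(x_M,y_M)$. Every nonzero integer point of $C$
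lies in the strictly convex region $\{x>0,\ x^2-2y^2\geq1\}$. The points $(x_t,y_t)$ with
$0\leq t\leq M$ lie in $C$ and on the boundary of this region, and every $x_t$ is odd.
Hence they are vertices of the convex hull of the integer points of $C$ with odd $x$.

The map $\varphi(x,y)=(y,\ y_Mx-x_My)$ sends $C$ onto $\RR^2_{\geq0}$. Put
\[
  L_0=\varphi(2\ZZ\times\ZZ),\qquad b_0=\varphi(1,0),\qquad G_0=(b_0+L_0)\cap\RR^2_{\geq0}.
\]
Then $b_0\notin L_0$, $2b_0\in L_0$, and $\conv(G_0)$ has $f>M$ vertices.

Now let $n=2s$, and split vectors into $s$ blocks of length two. Consider the vectors
with every block in $L_0\cup(b_0+L_0)$. Those with an even number of blocks in $b_0+L_0$
form a lattice $L$, and the others form a coset $b+L$. Let $v^{(l)}$ be the vector with
$v$ in block $l$ and zeros elsewhere. Every point of $G$ dominates a point $v^{(l)}\in G$
with $v\in G_0$. So every vertex of $\conv(G)$ is of the form $v^{(l)}$, where $v$ is a
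vertex of $\conv(G_0)$.

Take vertices $u,v$ of $\conv(G_0)$, possibly equal, and blocks $l\neq l'$. Choose
positive vectors $\pi,\pi'$ whose minima over $G_0$ equal $1$ and are attained only at $u$
and only at $v$, respectively. Use $\pi$ on block $l$, $\pi'$ on block $l'$, and $2\pi$
on all other blocks. This functional attains its minimum over $G$ exactly at $u^{(l)}$
and $v^{(l')}$, so these points span an edge. Thus $f_0=sf$ and $f_1\geq\binom s2f^2$, as
required.

For odd $n$, replace $L$ by $L\times\ZZ$ and $b$ by $(b,0)$. This does not change the graph.
\end{proof}

Large cliques come from a Cartesian power, thinned by a random congruence. We use
the standard deletion method. For a related random construction of
$2$-neighbourly $0/1$-polytopes with exponentially many vertices, see~\cite{BB}.

\begin{lemma}\label{lem:product}
Let $Q\subset\RR^d$ be a polytope with $\nu$ integer vertices, any two of which are
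adjacent. Suppose that each edge contains at most $\tau$ integer points, where $\tau\geq2$
and $\nu\geq\tau^3$. Then for every $s\geq1$ there are a lattice $\Gamma\subseteq\ZZ^{ds}$
of full rank and a vertex $x_0$ of $Q^s$ such that
\[
  \omega\bigl(\conv(Q^s\cap(x_0+\Gamma))\bigr)\geq\tfrac16(\nu/\tau)^{s/2}.
\]
\end{lemma}

\begin{proof}
Choose a prime $\ell$ with $2(\nu\tau)^{s/2}\leq\ell\leq4(\nu\tau)^{s/2}$. Then
$\ell>\tau^2$. Let $h\colon\ZZ^{ds}\to\ZZ/\ell\ZZ$ be a uniformly random affine function.

For distinct vertices $p=(p^1,\dots,p^s)$ and $q=(q^1,\dots,q^s)$ of $Q^s$, the product of
segments $F(p,q)=\prod_l[p^l,q^l]$ is a face of $Q^s$ with at most $\tau^s$ integer points.
Let $x$ be such a point outside the line through $p$ and $q$. Write
\[
  q^l-p^l=\alpha_lz^l,\qquad x^l-p^l=\beta_lz^l
\]
with primitive integer vectors $z^l$ and integers $0\leq\beta_l\leq\alpha_l<\tau$. Some
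minor $\alpha_l\beta_{l'}-\alpha_{l'}\beta_l$ is nonzero, and its absolute value is less
than $\ell$. Hence $p,q,x$ are affinely independent modulo $\ell$. Call the triple
$(p,q,x)$ \emph{bad} if $h$ vanishes on it. This happens with probability $\ell^{-3}$.

The expected number of vertices of $Q^s$ with $h=0$ is $\nu^s/\ell$. The expected number
of bad triples is at most $\nu^{2s}\tau^s/\ell^3\leq\nu^s/(4\ell)$. Discard the first
point of each bad triple. For some $h$, the number of remaining vertices with $h=0$ is at least
\[
  \frac{3\nu^s}{4\ell}\geq\frac16(\nu/\tau)^{s/2}.
\]
Let $x_0$ be one of them, and write $\{h=0\}=x_0+\Gamma$. For any two remaining vertices
$p,q$, the face $F(p,q)$ meets $x_0+\Gamma$ only within the segment $[p,q]$. This segment
is therefore an edge of the convex hull.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clique}]
As above, factors $\ZZ$ can be appended to the lattice, so we may assume that $n=8s$.
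Apply Lemma~\ref{lem:product} to the convex hull $Q$ of the eight unit vectors in $\RR^8$,
with $\nu=8$ and $\tau=2$. Let $b=x_0$, and let $L$ consist of the vectors of $\Gamma$
whose coordinate sum is even in each of the $s$ blocks. Every block sum of a point of $G$
is odd, hence at least $1$. So the face of $\conv(G)$ minimizing $\sum_ix_i$ is
$\conv(Q^s\cap(x_0+\Gamma))$. It contains a clique of size at least $2^s/6$.
\end{proof}

\section{An upper bound on the chromatic number (proof of Theorem~\ref{thm:main})}
\label{sec:main}

We construct several colourings, each separating one class of edges, and combine them at
the end of the section. Residues modulo $2L$ separate the edges that are not even, and
only boundedly many edges are long at a given vertex. For a regular edge of index $j$, the
distance $D(p,q)$ is comparable to $N^k$, where $k$ is the larger of the $j$th levels of
its endpoints. If these two levels differ, we use a greedy colouring. If they agree, and the
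endpoints have the same type (defined below), we show that $w(p)-w(q)$ is almost sparse on
a suitable set of coordinates, and we detect it with a short checksum.

The first lemma contains all that we need about vertices and edges. Parts (a) and (b) are
the irreducibility and separation properties of Gomory~\cite{Gomory} and
Shevchenko~\cite{Shevchenko}. Part (c) is a symmetric form of the exchange argument
in~\cite{Edges}.

\begin{lemma}\label{lem:basic}
Let $p$ be a vertex.
\begin{enumerate}
\item[(a)] Every nonzero $y\in L$ satisfies $\norm y_p\geq1$.
\item[(b)] Every vertex $q\neq p$ satisfies $K(p,q)\geq1$ and
  $2^{K(p,q)-1}\leq\norm{q-p}_p<2^{K(p,q)}$.
\item[(c)] If $e=\{p,q\}$ is an even edge, $y\in L$ and $\norm y_e<1/2$, then
  $y\in\RR(q-p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\norm y_p<1$, then $\abs{y_i}\leq p_i$ for all $i$. Hence $p\pm y\in G$, and $y=0$.

(b) By (a), $\norm{q-p}_p=\max_i\abs{\bar q_i/\bar p_i-1}\geq1$. The terms with
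$\bar q_i\leq\bar p_i$ are less than $1$, so the maximum equals $2^{K(p,q)}-1$. Both claims follow.

(c) The midpoint $h=(p+q)/2$ belongs to $G$, and
$\abs{y_i}<(\bar p_i+\bar q_i)/2=h_i+1$. Hence $h\pm y\in G$. Since $[p,q]$ is a face
containing $h$, it contains $h\pm y$.
\end{proof}

The next lemma is Gaussian elimination with partial pivoting.

\begin{lemma}\label{lem:pivot}
For each vertex $p$ there is a permutation $\sigma_p$ of $\{1,\dots,n\}$ such that, for all
$j\geq1$ and all $y\in U_j(p)$,
\[
  \norm y_p\leq2^n\max\bigl\{\abs{y_i}/\bar p_i:\ i\in\{\sigma_p(1),\dots,\sigma_p(j)\}\bigr\}.
\]
\end{lemma}

\begin{proof}
Rescale the coordinates so that $\norm\cdot_p$ becomes $\norm\cdot_\infty$. Suppose that
$\sigma(1),\dots,\sigma(j-1)$ are defined. Take a nonzero $g^j\in U_j(p)$ that vanishes in
these coordinates. Normalize it and choose $\sigma(j)$ so that
$g^j_{\sigma(j)}=\norm{g^j}_\infty=1$. The vectors $g^1,\dots,g^j$ form a basis of $U_j(p)$.

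Let $y=\sum_{l\leq j}\alpha_lg^l$ and $\mu=\max_{l\leq j}\abs{y_{\sigma(l)}}$. Coordinate
$\sigma(l)$ gives $\abs{\alpha_l}\leq\mu+\sum_{l'<l}\abs{\alpha_{l'}}$. By induction,
$\norm y_\infty\leq\sum_l\abs{\alpha_l}\leq(2^j-1)\mu$.
\end{proof}

We fix such a permutation for each vertex. The following lemma turns a real direction that
is strongly contracted by the norm of an edge into a lattice vector along that edge.

\begin{lemma}\label{lem:dirichlet}
Let $e=\{p,q\}$ be an even edge, let $1\leq j\leq n$, and let $R\geq1$ be an integer with
$r_j(p)\leq R$. Suppose that some nonzero $y\in U_j(p)$ satisfies
$\norm y_e\leq2^{-TR}\norm y_p$. Then there is a nonzero $x\in L\cap U_j(p)$ with
\[
  x\in\RR(q-p)\qquad\text{and}\qquad\norm x_p\leq2^{TR}/4.
\]
In particular, $j(p,q)\leq j$.
\end{lemma}

\begin{proof}
Write $y=\sum_{l\leq j}\alpha_ly^l(p)$, and scale $y$ so that $\max_l\abs{\alpha_l}=1$. Put
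$M=8n2^R$. Then $\norm y_p\leq M/8$. Also $\log M\leq(n+3)R$ and $(n+1)(n+3)\leq T$, so
$M^{n+1}\leq2^{TR}$.

By Dirichlet's theorem on simultaneous approximation~\cite{Schmidt}, there are integers
$t,a_1,\dots,a_j$ with $1\leq t\leq M^j$ and $\abs{t\alpha_l-a_l}\leq1/M$ for all $l$. The
vector $x=\sum_la_ly^l(p)$ lies in $L\cap U_j(p)$. It is nonzero because some
$\abs{t\alpha_l}\geq1$. We have
\[
  \norm{x-ty}_p\leq n2^R/M=1/8,\qquad\norm{ty}_p\leq M^{n+1}/8\leq2^{TR}/8.
\]
Consequently, $\norm x_p\leq2^{TR}/4$ and
\[
  \norm x_e\leq\norm{x-ty}_p+2^{-TR}\norm{ty}_p\leq1/4.
\]
Now apply Lemma~\ref{lem:basic}(c).
\end{proof}

\begin{lemma}\label{lem:long}
At most $n2^n$ edges are long at a given vertex $p$.
\end{lemma}

\begin{proof}
Let $e=\{p,q\}$ be long at $p$. Put
\[
  j=j(p,q),\qquad R=N^{k_j(p)},\qquad J=\{i:w_i(q)-w_i(p)>TR\}.
\]
It suffices to show that the pair $(j,J)$ determines $e$.

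Let $z=q-p$. Since $K(p,q)>4TR$, Lemma~\ref{lem:basic}(b) gives $\norm z_p\geq2^{2TR}$,
whereas $\norm z_e<1$. By Lemma~\ref{lem:dirichlet} with $y=z$, there is a nonzero
$x\in L\cap\RR z$ with $\norm x_p\leq2^{TR}/4$. For $i\notin J$ we have
$\abs{z_i}/\bar p_i\leq2^{TR}$, and hence
\[
  \frac{\abs{x_i}}{\bar p_i}=\frac{\abs{z_i}}{\bar p_i}\cdot\frac{\norm x_p}{\norm z_p}\leq\frac14.
\]
Let $e'=\{p,q'\}$ be an edge that is long at $p$ and has the same pair $(j,J)$. For
$i\in J$ we have $\abs{x_i}\leq2^{TR}\bar p_i/4<\bar q'_i/4$. Thus $\norm x_{e'}\leq1/4$.
By Lemma~\ref{lem:basic}(c), $e'$ is parallel to $e$. Parallel edges with a common vertex
coincide.
\end{proof}

\begin{corollary}\label{cor:long}
Some colouring with at most $n2^{n+1}+1$ colours separates all even edges that are not regular.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:long}, any $s$ vertices span at most $n2^ns$ such edges. So every subgraph
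formed by these edges has a vertex of degree at most $n2^{n+1}$, and a greedy colouring works.
\end{proof}

We turn to regular edges.

\begin{lemma}\label{lem:scale}
Let $\{p,q\}$ be a regular edge of index $j$, and let $k=\max\{k_j(p),k_j(q)\}$. Then
\[
  K(p,q)\leq N^{k_j(p)+1},\qquad K(q,p)\leq N^{k_j(q)+1},\qquad
  \tfrac12N^{k-1}<D(p,q)\leq N^{k+1}.
\]
\end{lemma}

\begin{proof}
The upper bounds follow from regularity, since the levels of a vertex are nondecreasing in
$j$. For the lower bound, assume by symmetry that $j=j(p,q)$. Then $q-p\notin U_{j-1}(p)$, so
\[
  r_j(p)\leq\log\norm{q-p}_p<D(p,q).
\]
By~\eqref{eq:lip}, $r_j(q)<2D(p,q)$. If $k\geq1$, one of $r_j(p)$ and $r_j(q)$ exceeds
$N^{k-1}$, and we are done. If $k=0$, it is enough that $D(p,q)\geq1$.
\end{proof}

To treat edges whose endpoints have different levels, we need a gap principle of the kind
familiar from Diophantine approximation. It says that, among vertices that are not much
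larger than a given one, each coordinate takes only a few widely separated values.

\begin{lemma}\label{lem:gap}
Let $R\geq1$ be an integer, and let $v,p^1,\dots,p^s$ be vertices with $K(v,p^l)\leq R$ for
all $l$. Suppose that, for some $i$,
\[
  w_i(p^{l+1})\geq w_i(p^l)+TR\qquad(1\leq l<s).
\]
Then $s\leq n+1$.
\end{lemma}

\begin{proof}
Suppose that $s=n+2$, and put $H=(n+2)^{n+1}2^{nR}$. For $c\in\{0,\dots,H\}^{n+2}$, the
point $\sum_lc_lp^l$ lies in the box $\prod_t[0,(n+2)H2^R\bar v_t)$. Divide this box into
$((n+2)H2^R)^n$ half-open boxes with sides $\bar v_1,\dots,\bar v_n$. Assign to $c$ the
number $\sum_lc_l$ and the small box containing $\sum_lc_lp^l$. The number of possible
outcomes is at most
\[
  \bigl((n+2)H+1\bigr)\bigl((n+2)H2^R\bigr)^n\leq(H+1)H^{n+1}<(H+1)^{n+2}.
\]
Subtracting two vectors with the same outcome, we get an integer vector $c\neq0$ with
\[
  \abs{c_l}\leq H,\qquad\sum_lc_l=0,\qquad\Bigl\|\sum_lc_lp^l\Bigr\|_v<1.
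\]
Since $\sum_lc_l=0$, the vector $\sum_lc_lp^l$ belongs to $L$. It vanishes by
Lemma~\ref{lem:basic}(a). Therefore $\sum_lc_l\bar p^{\,l}_i=0$. Comparing the last nonzero
term with the preceding ones, we obtain $2^{TR}\leq(n+1)H$. However, $n+2\leq2^n$, so
\[
  (n+1)H<(n+2)^{n+2}2^{nR}\leq2^{(n^2+3n)R}\leq2^{TR},
\]
a contradiction.
\end{proof}

We also use the standard family of $n+1$ diagonally shifted grids (see, for
example,~\cite{Chan}). For $\eta>0$, a shift $a\in\{0,\dots,n\}$ and a vertex $p$, define
$u^{\eta,a}(p)\in\ZZ^n$ by
\[
  u^{\eta,a}_i(p)=\Bigl\lfloor\frac{w_i(p)}\eta-\frac a{n+1}\Bigr\rfloor.
\]
For each $i$, at most one shift brings $w_i(p)/\eta-a/(n+1)$ to a distance less than
$1/(2n+2)$ from an integer. Hence some shift does this for no $i$. We denote the least such
shift by $a(p,\eta)$. For $a=a(p,\eta)$, any vertex $q$ and any $i$, we have
\begin{equation}\label{eq:safe}
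  \abs{w_i(q)-w_i(p)}<\frac\eta{2n+2}\quad\Longrightarrow\quad u^{\eta,a}_i(q)=u^{\eta,a}_i(p).
\end{equation}

\begin{lemma}\label{lem:different}
For every $j$, some colouring with at most $(2n)^4$ colours separates all regular edges
$\{p,q\}$ of index $j$ with $k_j(p)\neq k_j(q)$.
\end{lemma}

\begin{proof}
Define the \emph{cell} of a vertex $p$ as the triple
\[
  C(p)=\bigl(k,a,u^{\eta,a}(p)\bigr),\qquad\text{where }k=k_j(p),\quad\eta=N^{k+2},\quad a=a(p,\eta).
\]
We call $k$ the level of the cell. For every regular edge $\{p,q\}$ of index $j$ with
$k_j(q)<k_j(p)$, draw an arc from $C(q)$ to $C(p)$. We claim that every cell has fewer than
$(2n)^4$ out-neighbours. Given the claim, we colour the cells greedily in order of
decreasing level, and give each vertex the colour of its cell.

Fix a vertex $v$, and put $k'=k_j(v)$ and $R=2N^{k'+2}$. Consider an arc produced by an edge
$\{p,q\}$ with $C(q)=C(v)$, and let $k=k_j(p)>k'$. Since $D(v,q)<N^{k'+2}$,
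Lemma~\ref{lem:scale} gives
\begin{equation}\label{eq:near}
  K(v,p)\leq R,\qquad D(v,p)\leq2N^{k+1}<\frac{N^{k+2}}{2n+2}.
\end{equation}
By~\eqref{eq:safe}, the third entry of $C(p)$ equals $u^{\eta,a}(v)$. So an out-neighbour of
$C(v)$ is determined by its level and its shift. It remains to count the levels that occur.

Suppose that $k\geq k'+4$. By Lemma~\ref{lem:scale}, $D(p,q)>\frac12N^{k-1}>K(q,p)$, so
$D(p,q)=K(p,q)$. Thus $w_i(q)-w_i(p)>\frac12N^{k-1}$ for some $i$. Since
$D(v,q)<N^{k-2}$, we obtain
\begin{equation}\label{eq:depth}
  \tfrac14N^{k-1}\leq w_i(v)-w_i(p)\leq2N^{k+1}.
\end{equation}
For each level $k\geq k'+4$ that occurs, select one such pair $(p,i)$. Group these levels
according to $i$ and to $k\bmod3$. If $k<k''$ are in the same group and $p,p''$ are the
selected vertices, then $k''\geq k+3$, and~\eqref{eq:depth} gives
\[
  w_i(p)-w_i(p'')\geq\tfrac14N^{k+2}-2N^{k+1}\geq N^{k+1}\geq TR.
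\]
By~\eqref{eq:near} and Lemma~\ref{lem:gap}, each of the $3n$ groups contains at most $n+1$
levels. Adding the levels $k'+1,k'+2,k'+3$ and multiplying by the number of shifts, we find
that $C(v)$ has at most
\[
  (n+1)\bigl(3n(n+1)+3\bigr)<(2n)^4
\]
out-neighbours.
\end{proof}

It remains to treat the regular edges of index $j$ whose endpoints have the same $j$th
level. The \emph{type} of a vertex $p$ consists of the permutation $\sigma_p$ and the numbers
\[
  \min\{k_{l+1}(p)-k_l(p),\,3\},\qquad1\leq l<n.
\]
There are at most $n!\,4^{n-1}$ types. For $1\leq j\leq n$, put
\begin{gather*}
  j^-=\abs{\{l:k_l(p)\leq k_j(p)-3\}},\qquad j^+=\abs{\{l:k_l(p)\leq k_j(p)+2\}},\\
  S_j=\{\sigma_p(1),\dots,\sigma_p(j^+)\},\qquad c_j=j^+-j^-.
\end{gather*}
These objects depend only on $j$ and the type of $p$. We have $j^-<j\leq j^+$, and $c_j$ is
the number of indices $l$ with $\abs{k_l(p)-k_j(p)}\leq2$.

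\begin{lemma}\label{lem:sparse}
Let $e=\{p,q\}$ be a regular edge of index $j$. Suppose that $p$ and $q$ have the same type
and that $k_j(p)=k_j(q)=k\geq3$. Then
\begin{enumerate}
\item[(a)] $\abs{w_i(q)-w_i(p)}>N^{k-2}$ for at most $2c_j$ indices $i\in S_j$;
\item[(b)] $\abs{w_i(q)-w_i(p)}\geq\frac14N^{k-1}$ for at least one index $i\in S_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $R=N^{k-3}$, so that $r_l(p)\leq R$ for all $l\leq j^-$. We first check that
\begin{equation}\label{eq:inclusion}
  U_{j^-}(p)\subseteq U_{j^+}(q).
\end{equation}
This is clear if $j^+=n$. Otherwise $k_{j^++1}(q)\geq k+3$, and for $l\leq j^-$
Lemma~\ref{lem:scale} gives
\[
  \log\norm{y^l(p)}_q\leq R+D(p,q)\leq2N^{k+1}<N^{k+2}<r_{j^++1}(q).
\]
Hence $y^l(p)\in U_{j^+}(q)$, which proves~\eqref{eq:inclusion}.

Let $J=\{i\in S_j:w_i(q)-w_i(p)>NR\}$. By symmetry, it suffices to show that
$\abs J\leq c_j$. Suppose not. Then $\abs{S_j\setminus J}<j^-$, so some nonzero
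$y\in U_{j^-}(p)$ vanishes in all coordinates from $S_j\setminus J$.
By~\eqref{eq:inclusion}, we may apply Lemma~\ref{lem:pivot} to $y$ at the vertex $q$:
\[
  \norm y_e\leq\norm y_q\leq2^n\max_{i\in J}\frac{\abs{y_i}}{\bar q_i}
  \leq2^{n-NR}\norm y_p\leq2^{-TR}\norm y_p.
\]
Lemma~\ref{lem:dirichlet} now yields $j(p,q)\leq j^-$. As $e$ is not long at $p$, it follows
that $K(p,q)\leq NR$. Then $J$ is empty, a contradiction.

(b) Assume by symmetry that $D(p,q)=K(p,q)$. We have $q-p\in U_j(p)\subseteq U_{j^+}(p)$.
By Lemmas~\ref{lem:basic}(b) and~\ref{lem:pivot}, some $i\in S_j$ satisfies
\[
  \abs{\bar q_i/\bar p_i-1}\geq2^{D(p,q)-1-n}.
\]
By Lemma~\ref{lem:scale}, the exponent is at least $\frac14N^{k-1}$. The right-hand side thus
exceeds $1$, so $\bar q_i>\bar p_i$ and $w_i(q)-w_i(p)\geq\frac14N^{k-1}$.
\end{proof}

A sparse nonzero difference is detected by a short Reed--Solomon syndrome. The total
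length of the syndromes over all levels of a vertex will be linear in $n$.

\begin{lemma}\label{lem:equal}
There is a colouring with at most $(2n)^{83n}$ colours that, for all $j$ simultaneously,
separates the regular edges $\{p,q\}$ of index $j$ with $k_j(p)=k_j(q)\geq3$.
\end{lemma}

\begin{proof}
Choose a prime $\ell$ with $4N^2+1<\ell\leq8N^2+2$. Then $n<\ell\leq(2n)^8$. For a vertex
$p$ and $1\leq j\leq n$, let $\eta=\frac14N^{k_j(p)-1}$ and $a=a(p,\eta)$. Let $\psi_j(p)$
consist of the shift $a$ and the $2c_j$ residues
\[
  \sum_{i\in S_j}i^h\,u_i^{\eta,a}(p)\bmod\ell,\qquad h=0,\dots,2c_j-1.
\]
The colour of $p$ is its type together with $\psi_1(p),\dots,\psi_n(p)$.

We count the colours. The type determines which levels of $p$ are equal, and equal levels
give equal values $\psi_j(p)$. Keep one index $j$ for each distinct level. The sum of the
corresponding numbers $c_j$ is at most $5n$, since each $l$ is counted at most five times.
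So the number of colours is at most
\[
  n!\,4^{n-1}\cdot(n+1)^n\cdot\ell^{10n}\leq(2n)^{83n}.
\]

Suppose that the endpoints of an edge as in the statement have the same colour, and let
$k=k_j(p)=k_j(q)$. Then $\psi_j(p)$ and $\psi_j(q)$ are computed with the same $\eta$, $a$,
$S_j$ and $c_j$. For $i\in S_j$, put $g_i=u_i^{\eta,a}(q)-u_i^{\eta,a}(p)$.
Since $N^{k-2}<\eta/(2n+2)$, Lemma~\ref{lem:sparse}(a) and~\eqref{eq:safe} show that at most
$2c_j$ of the $g_i$ are nonzero. By Lemma~\ref{lem:sparse}(b), at least one is nonzero.
Moreover, by Lemma~\ref{lem:scale},
\[
  \abs{g_i}\leq D(p,q)/\eta+1\leq4N^2+1<\ell.
\]
Thus $g$ has between $1$ and $2c_j$ nonzero entries modulo $\ell$, while
$\sum_{i\in S_j}i^hg_i\equiv0\pmod\ell$ for $0\leq h<2c_j$. This is impossible, because a
Vandermonde matrix with distinct nodes is nonsingular.
\end{proof}

\textbf{We can now combine the colourings and prove the main theorem}, which we restate.

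\ThMain*

\begin{proof}
The colour of a vertex $p$ consists of the following data:
\begin{enumerate}
\item the class of $p$ modulo $2L$, and its colour from Corollary~\ref{cor:long};
\item the vector $\lfloor w(p)\rfloor$ modulo $N^3+2$;
\item its $n$ colours from Lemma~\ref{lem:different};
\item its colour from Lemma~\ref{lem:equal}.
\end{enumerate}
The number of colours is at most
\[
  2^n(n2^{n+1}+1)\cdot(N^3+2)^n\cdot(2n)^{4n}\cdot(2n)^{83n}
  \leq(2n)^{(2+10+4+83)n}<(2n)^{100n}.
\]

Suppose that the endpoints of an edge $\{p,q\}$ have the same colour. By item~1, the edge is
regular. Let $j$ be its index. By Lemma~\ref{lem:basic}(b), $D(p,q)\geq1$, so
$\lfloor w(p)\rfloor\neq\lfloor w(q)\rfloor$. Item~2 then forces $D(p,q)>N^3$. By item~3, the
levels $k_j(p)$ and $k_j(q)$ have a common value $k$. Lemma~\ref{lem:scale} gives
$N^{k+1}\geq D(p,q)>N^3$, so $k\geq3$. But then item~4 separates the edge, a contradiction.
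\end{proof}

\section{Bounds for general integer hulls (proof of Theorem~\ref{thm:hull})}

We reduce to simplices by a triangulation, as Chirkov and Zolotykh~\cite{CZ} do when
counting irreducible points.

\begin{lemma}\label{lem:simplex}
Let $S\subset\RR^n$ be a rational $n$-dimensional simplex containing an integer point. Then
$S_I$ is affinely isomorphic to a face of an $(n+1)$-dimensional corner polyhedron.
\end{lemma}

\begin{proof}
Write $S=\{x:A'x\leq b'\}$ with $A'\in\ZZ^{(n+1)\times n}$ and $b'\in\ZZ^{n+1}$. There is a
positive integer vector $\lambda$ with $\lambda^\top A'=0$, and $\beta=\lambda^\top b'$ is
positive. The lattice
\[
  L=A'\ZZ^n+\ZZ(\beta+1)\lambda
\]
has rank $n+1$. A point $y=b'-A'x+t(\beta+1)\lambda$ of $b'+L$ satisfies
$\lambda^\top y=\beta+t(\beta+1)\lambda^\top\lambda$. This value is never zero, so
$b'\notin L$. If $y\geq0$, then $t\geq0$. Hence $\lambda^\top y\geq\beta$ on the corner
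polyhedron of $b'+L$. The face on which equality holds is the image of $S_I$ under the
injective map $x\mapsto b'-A'x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
\emph{The upper bound.} We may assume that $P_I\neq\varnothing$. Add to the system the $2n$
inequalities of an integer cube that contains all vertices of $P_I$. Since $m\geq n$, there
are now at most $3m$ inequalities. Increase their right-hand sides by generic rational
numbers from $(0,1)$. This adds no integer solutions, and it produces a simple
$n$-dimensional polytope $P'$.

By McMullen's upper bound theorem~\cite{McMullen}, an $n$-polytope with at most $3m$ facets
has at most $2(3m)^{\lfloor n/2\rfloor}$ vertices. Since $P'$ is simple, its barycentric
subdivision has $n!$ simplices of dimension $n$ for each vertex. All of them are rational,
and their number is at most
\[
  2\,n!\,(3m)^{\lfloor n/2\rfloor}\leq(2n+2)^{n+1}m^{\lfloor n/2\rfloor}.
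\]
Assign each vertex of $P_I$ to one of these simplices $S$ that contains it. Since
$S_I\subseteq P_I$, such a vertex is a vertex of $S_I$, and an edge of $P_I$ with both
endpoints in $S$ is an edge of $S_I$. By Lemma~\ref{lem:simplex} and Theorem~\ref{thm:main},
the vertices assigned to $S$ can be properly coloured with $(2n+2)^{100(n+1)}$ colours. Using
disjoint sets of colours for different simplices gives the bound.

\emph{The lower bound.} Put $\tau=\lfloor(m/n)^{1/8}\rfloor\geq2$, $\nu=\tau^4$ and
$s=\lfloor n/4\rfloor$. Write each $t\in\{0,\dots,\nu-1\}$ in base $\tau$ as
$t=t_0+t_1\tau+t_2\tau^2+t_3\tau^3$. Let $B$ be a large multiple of $\nu!$, and let $Q$ be
the convex hull of the points
\[
  v^t=(t,\ Bt^2+t_1,\ Bt^3+t_2,\ Bt^4+t_3).
\]
After the last three coordinates are divided by $B$, these points tend to $(t,t^2,t^3,t^4)$
as $B\to\infty$. The cyclic $4$-polytope is simplicial, so $Q$ has its combinatorial type
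when $B$ is large. Hence the $\nu$ vertices of $Q$ are pairwise adjacent, and $Q$ has
$\nu(\nu-3)/2<m/n$ facets.

For $t\neq t'$, let $g$ be the greatest common divisor of the coordinates of $v^t-v^{t'}$.
It divides $t-t'$, hence $B$, hence $t_i-t'_i$ for $i=1,2,3$, and hence also $t_0-t'_0$.
Therefore $g\leq\tau-1$, and each edge of $Q$ contains at most $\tau$ integer points.

Apply Lemma~\ref{lem:product}, and make an affine change of variables that takes
$x_0+\Gamma$ to $\ZZ^{4s}$. The image of $Q^s$ is a rational polytope with at most $m/4$
facets. Let $P$ be its product with $\RR_{\geq0}^{n-4s}$, which is defined by at most
$m/4+3\leq m$ inequalities. Since $\tau\geq(m/n)^{1/16}$ and $s\geq n/7$, we obtain
\[
  \omega(P_I)\geq\tfrac16\,\tau^{3s/2}\geq\tfrac16(m/n)^{3n/224}\geq\tfrac16(m/n)^{n/75}.\qedhere
\]
\end{proof}

\end{document}
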